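# The uniform CLT for Markov chains as a problem about independent samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an irreducible Markov chain on a countable set with square integrable return times, and classes of functions with integrable envelope. Under one inequality between mean hitting times, we show that the uniform CLT over any such class is equivalent to an explicit i.i.d. uniform CLT. No mixing rate, entropy condition or reversibility is added. We also determine exactly which of these chains have the same Donsker classes as importance sampling with probabilities inversely proportional to the mean hitting times. On a standard Borel space, a geometrically ergodic reversible chain satisfies the uniform CLT over a countable class in $L^2$ with integrable envelope if and only if an i.i.d. sample from its invariant law does.

## 1 Introduction

Let $\{X_j\}$ be a stationary irreducible Markov chain on $S=\{1,2,3,\dots\}$, with transition matrix $P=(p_{x,y})$ and invariant probability $\pi$. Write $N_i$ for the time of the $i$-th visit to state 1, and put
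$$m_{1,A}=E\big(\min\{n\ge1:X_n\in A\}\mid X_0=1\big),\qquad m_{1,k}=m_{1,\{k\}}.$$
For chains on $S$ we assume throughout that
$$E(N_2-N_1)^2<\infty. \tag{1}$$
A *class* will always mean a set $\mathcal F$ of real functions whose envelope $F=\sup_{f\in\mathcal F}|f|$ satisfies $\pi(F)<\infty$. The *uniform CLT* holds over $\mathcal F$ if $n^{-1/2}\sum_{j\le n}(f(X_j)-\pi(f))$ converges in law in $\ell^\infty(\mathcal F)$ to a tight Gaussian limit. A set of functions is *$\nu$-Donsker* if the corresponding statement holds for an i.i.d. sample from the finite measure $\nu$, normalized to be a probability.

By the Borisov–Durst theorem [7], the indicators of all subsets of $S$ are $\pi$-Donsker exactly when $\sum_k\pi(k)^{1/2}<\infty$. Levental [10] found the Markov counterpart, and Tsai [16] extended it to the order intervals $\{f:|f|\le F\}$. Given (1), the criterion is
$$\sum_kF(k)\pi(k)m_{1,k}^{1/2}<\infty. \tag{2}$$
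The further block moment condition in [16] follows from (2) by Minkowski's inequality.

Our starting point is that (2) is itself a Borisov–Durst condition. Define
$$\mu(k)=\frac{1/m_{1,k}}{\sum_l1/m_{1,l}},\qquad w(k)=\frac{\pi(k)}{\mu(k)}.$$
Then (2) reads $\sum_kw(k)F(k)\mu(k)^{1/2}<\infty$. Thus an order interval $\mathcal F$ satisfies the uniform CLT for the chain if and only if $w\mathcal F=\{wf:f\in\mathcal F\}$ is $\mu$-Donsker. On these classes every chain behaves like importance sampling from $\mu$. We ask what happens for other classes.

The answer is governed by the condition
$$\sup_{A}\ m_{1,A}\sum_{k\in A}\frac1{m_{1,k}}<\infty, \tag{H}$$
where $A$ runs over the finite nonempty subsets of $S$. For independent observations the expression in (H) equals 1. We prove the following.

* The chain and importance sampling from $\mu$ agree on all unions of order intervals if and only if (H) holds. If (H) fails, each of the two satisfies the uniform CLT over some class for which the other does not (Theorem 2.2).
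* Under (H), the uniform CLT over an arbitrary class is equivalent to the Donsker property of an explicit class under independent sampling of single transitions (Theorem 2.6).
* The chain and importance sampling from $\mu$ agree on all classes if and only if the one-dimensional CLT for $f$ always implies the CLT for every $g$ with $|g|\le|f|$. This is in turn equivalent to an isoperimetric inequality for $P$ (Theorem 2.7).

Theorem 2.9 applies the method to geometrically ergodic reversible chains on general spaces. We do not characterize the Donsker classes of countable chains that violate (H).

Earlier results for general classes are mostly sufficient conditions. They assume entropy bounds [1, 9], bracketing together with mixing [6], or geometric properties of the range space [3]. Regeneration gives an exact reformulation, but in terms of the law of an entire excursion. An exact criterion for all classes is known for one-dimensional diffusions [17], where it is pregaussianity. For a single function, the relation between a spectral gap and the CLT on all of $L^2(\pi)$ is studied in [4, 15]. Deligiannidis and Lee [5] describe the functions with finite asymptotic variance for reversible chains whose jump chain has a gap.

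The main tool here is that a positive kernel which is bounded on $L^1$ and on some $L^p$, $p>2$, preserves the Donsker property, and so does its adjoint. The kernel carries an independent sample to the chain. The adjoint carries the chain back to an independent sample, which gives the necessity statements. Section 3 shows that mixing rates do not decide these questions.

## 2 Main Results

We first fix notation. Constants $C$, and those implied by $\asymp$, may depend on the chain.

(i) A *block* is the path $\omega=(X_1,\dots,X_\tau)$ from $X_0=1$ up to the first return $\tau$ to 1. Its law is $\mathbb P$, and $m=E\tau$. Put $Z(f)=\sum_{j=1}^\tau f(X_j)$ and $Z_k=Z(1_{\{k\}})$. Then $EZ(f)=m\pi(f)$.

(ii) Let $\kappa(A)$ be the probability that a block meets $A$. Let $c$ be the measure on $S$ with masses $c(k)=\kappa(\{k\})$, so that $c(S)\le m$. Given $Z_k>0$, the variable $Z_k$ is geometric with mean $r(k)=m\pi(k)/c(k)\ge1$.

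(iii) The number of blocks needed to meet $A$ has mean $1/\kappa(A)$. Wald's identity therefore gives $1\le\kappa(A)m_{1,A}\le m$. Hence $\mu$ is well defined, $\mu\asymp c$ and $w\asymp r$. Condition (H) says that, for some constant $H$,
$$c(A)\le H\kappa(A)\quad\text{for all }A\subseteq S. \tag{3}$$
It is enough to check (3) outside a finite set $B$, since $c(A\cap B)\le|B|\kappa(A)$.

(iv) Let $Q$ be the restriction of $P$ to $S\setminus\{1\}$ and $G=\sum_{n\ge0}Q^n$. For $f\in L^1(\pi)$ put $u_f=Gf$ on $S\setminus\{1\}$ and $u_f(1)=0$. Both $u_{|f|}$ and $Pu_{|f|}$ are finite, and $(I-P)u_f=f$ off state 1.

(v) For a class $\mathcal F$, write $\phi(x)=(f(x))_{f\in\mathcal F}\in\ell^\infty(\mathcal F)$. Operators act on such vectors coordinatew, one $f$ at a time.

**Definition 2.1.** A class $\mathcal F$ is *solid* if $f\in\mathcal F$ and $|g|\le|f|$ imply $g\in\mathcal F$.

**Theorem 2.2.** *Assume (1). The following are equivalent.*

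(a) *Condition* (H) *holds.*

(b) *Every $f$ with $\sum_kf(k)^2\pi(k)^2m_{1,k}<\infty$ satisfies the CLT.*

(c) *The uniform CLT holds over every class $\mathcal F$ for which $w\mathcal F$ is $\mu$-Donsker.*

(d) *If the uniform CLT holds over a solid class $\mathcal F$, then $w\mathcal F$ is $\mu$-Donsker.*

**Remark.** Since $w$ is bounded below, (b) holds whenever all of $L^2(\pi)$ satisfies the CLT. In particular every uniformly ergodic chain satisfies (H). By (3), condition (H) is also unaffected by changes in the holding probabilities $p_{k,k}$ that leave the sequence of jumps unchanged. Inequality (3) is a capacitary condition of the type introduced by Maz'ya.

*Proof of Theorem 2.2.* We begin with standard facts about independent samples. Let $\nu$ be a finite measure on a standard Borel space $\Omega$, and let $T$ be a set, with $T$ or $\Omega$ countable. Let $\mathrm{CLT}(\nu)$ consist of the maps $\xi:\Omega\to\ell^\infty(T)$ with $\int\|\xi\|\,d\nu<\infty$ whose coordinates form a $\nu$-Donsker family. On a countable space the integrability is automatic for a pointwise bounded Donsker family.

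Let $\{\omega_i\}$ be a Poisson process with intensity $\nu$, and let $\{\varepsilon_i\}$ be independent random signs. Put
$$e_\nu(\xi)=E\Big\|\sum_i\varepsilon_i\xi(\omega_i)\Big\|,\qquad \Lambda(\xi)=\sup_{s>0}\frac{e_{s\nu}(\xi)}{\sqrt s},\qquad \Lambda^\infty(\xi)=\limsup_{s\to\infty}\frac{e_{s\nu}(\xi)}{\sqrt s}.$$
By Jensen's inequality, $e_\nu$ increases with $\nu$. The next two facts are the Poissonized forms of the usual criteria [18, §§1.5, 2.3].

(F1) An integrable $\xi$ is in $\mathrm{CLT}(\nu)$ if and only if its coordinates are in $L^2(\nu)$ and, for every $\epsilon>0$, some $\sigma:T\to T$ with finite range satisfies $\Lambda^\infty(\xi-\xi_\sigma)<\epsilon$. Here $\xi_\sigma=(\xi_{\sigma(t)})_{t\in T}$.

(F2) If $\xi\in\mathrm{CLT}(\nu)$, then $\Lambda(\xi)<\infty$ and $a^2\nu(\|\xi\|\ge a)\to0$ as $a\to\infty$.

The norm $\Lambda$, which goes back to Pisier, dominates constant multiples of $\int\|\xi\|\,d\nu$ and of the $L^2$ norm of each coordinate. So (F1) gives two more facts.

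(F3) $\mathrm{CLT}(\nu)$ is a vector space containing $gb$ for all $g\in L^2(\nu)$ and $b\in\ell^\infty(T)$. If $\xi_j\in\mathrm{CLT}(\nu)$ and $\sum_j\Lambda(\xi_j)<\infty$, then $\sum_j\xi_j\in\mathrm{CLT}(\nu)$.

(F4) If $\Omega=S$ and $\xi\in\mathrm{CLT}(\nu)$, then $\Lambda^\infty(\xi1_{\{k>n\}})\to0$ as $n\to\infty$.

For (F4), split $\xi$ into $\xi-\xi_\sigma$ and $\xi_\sigma$, and note that the latter has only finitely many distinct coordinates.

The first lemma follows the argument of [16, Lemmas 2.3 and 2.5]. We give it in a form that will also apply in Theorem 2.9.

**Lemma 2.3.** *The uniform CLT holds over a class $\mathcal F$ if and only if $Z(\phi)\in\mathrm{CLT}(\mathbb P)$. In particular, $f\in L^1(\pi)$ satisfies the CLT if and only if $EZ(f)^2<\infty$.*

*Proof.* Let $\xi_i=\sum_{N_i<j\le N_{i+1}}(\phi(X_j)-\pi(\phi))$. This is a stationary sequence with $E\|\xi_1\|<\infty$. Put
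$$D_n=\sum_{j\le n}(\phi(X_j)-\pi(\phi))-\sum_{i\le n/m}\xi_i.$$
By stationarity of the chain, the two incomplete blocks contribute $O_P(1)$. By (1), the number of complete blocks is $n/m+O_P(\sqrt n)$. Thus, with probability close to one, the rest of $D_n$ is a sum of consecutive $\xi_i$ inside a deterministic window of length $O(\sqrt n)$. It follows that $\|D_n\|=O_P(\sqrt n)$.

If either sum in $D_n$ is $O_P(\sqrt n)$, then $n^{-1}\|\sum_{i\le n}\xi_i\|\to0$ in probability. The subadditive ergodic theorem makes this convergence almost sure. The largest partial sum in the window is then $o_P(\sqrt n)$, and so is $\|D_n\|$.

Finally, the $\xi_i$ are independent copies of $Z(\phi)-\tau\pi(\phi)$, and $\tau\pi(\phi)\in\mathrm{CLT}(\mathbb P)$ by (F3). ∎

Let $K$ be a non-negative kernel from $(\Omega_1,\nu_1)$ to $(\Omega_2,\nu_2)$. Its adjoint is the kernel $K^*$ with $\nu_1(d\omega)K(\omega,dx)=\nu_2(dx)K^*(x,d\omega)$. We say that $K$ *preserves the CLT* if it maps $\mathrm{CLT}(\nu_2)$ into $\mathrm{CLT}(\nu_1)$.

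**Lemma 2.4.**

(i) *If $K1\le a$ and $K^*1\le b$, then $K$ preserves the CLT and $\Lambda(K\xi)\le\sqrt{ab}\,\Lambda(\xi)$.*

(ii) *Suppose that $K^*1\le1$ and $\|K\|_{L^p\to L^p}\le M$ for some $2<p<\infty$. Then $K$ and $K^*$ preserve the CLT, and each multiplies $\Lambda$ by at most $C_pM^{p/(2p-2)}$.*

(iii) *Let $R$ be a non-negative kernel on $(\Omega,\nu)$ with $R1\le1$, $R^*1\le1$ and $\|R\|_{L^2\to L^2}<1$. Then $\sum_{n\ge0}R^n$ preserves the CLT.*

The proof of (ii) splits a kernel into pieces with bounded row and column sums. This idea is due to Varopoulos; see Pisier [13] for its role in interpolation. We obtain the splitting from a Schur test function, constructed by Rubio de Francia's iteration.

*Proof.* (i) Take a Poisson process with intensity $s\nu_1$. Move each point $\omega$ independently according to $K(\omega,\cdot)/a$, deleting it with the remaining probability. The result is a Poisson process with intensity at most $(sb/a)\nu_2$. Jensen's inequality gives
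$$e_{s\nu_1}(K\xi)\le a\,e_{(sb/a)\nu_2}(\xi).$$
This proves the bound for both $\Lambda$ and $\Lambda^\infty$. Since $K$ is bounded on $L^1$ and $L^2$ and commutes with $\xi\mapsto\xi_\sigma$, (F1) applies.

(ii) Put $q=p-1$ and $L=M^{p/q}$. For $v\ge0$ let $Uv=\big(K^*((Kv)^q)\big)^{1/q}$. The map $U$ is homogeneous, and it is countably subadditive by Minkowski's inequality. Since $K^*$ has norm at most $M$ on $L^{p/q}$, we have $\|Uv\|_p\le L\|v\|_p$. Hence
$$v=\sum_{n\ge0}(2L)^{-n}U^n1$$
belongs to $L^p$ and satisfies $v\ge1$ and $Uv\le2Lv$.

Let $\rho(\omega,x)=Kv(\omega)/(Lv(x))$. Define $K_0=K1_{\{\rho\le1\}}$ and $K_j=K1_{\{2^{j-1}<\rho\le2^j\}}$ for $j\ge1$. On the support of $K_j$ we have $1\le2^jLv(x)/Kv(\omega)$, so $K_j1\le2^jL$. Moreover $K_0^*1\le1$, and for $j\ge1$,
$$K_j^*1\le2^{-(j-1)q}\,\frac{K^*((Kv)^q)}{(Lv)^q}\le2^{(2-j)q}.$$
By (i), both $K_j$ and $K_j^*$ preserve the CLT and multiply $\Lambda$ by at most $2^q\sqrt L\,2^{-j(q-1)/2}$. These bounds are summable because $q>1$, so (F3) finishes the proof. The integral $K^*\xi$ converges absolutely, since $\|\xi\|\in L^{p/q}$ by (F2).

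(iii) Interpolation gives $\|R^n\|_{L^3\to L^3}\le\|R\|_{L^2\to L^2}^{2n/3}$. Apply (ii) to each $R^n$ and use (F3). ∎

By (i), membership in $\mathrm{CLT}(\nu)$ survives conditional expectation, multiplication by a bounded function, and passage to a comparable measure. So $w\mathcal F$ is $\mu$-Donsker if and only if $r\phi\in\mathrm{CLT}(c)$.

For the chain on $S$, let $K$ from now on be the kernel
$$K(\omega,k)=Z_k(\omega)/r(k)$$
from the space of blocks to $(S,c)$. It satisfies
$$K(rf)=Z(f),\qquad K^*\xi(k)=\frac{E(Z_k\xi)}{m\pi(k)},\qquad K^*1=1. \tag{4}$$

**Lemma 2.5.** *If (3) holds, then $K$ is bounded from $L^3(c)$ to $L^3(\mathbb P)$. Consequently $K$ and $K^*$ preserve the CLT.*

*Proof.* Since $K(\omega,1)=1$, it suffices to treat a finitely supported $g\ge0$ with $g(1)=0$. Put $f=g/r$ and $V=Kg=Z(f)$, which has moments of all orders. Let $u=Gf$ and $u^*=G^*f$, where $G^*$ is the adjoint of $G$ with respect to $\pi$. The Markov property gives
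$$EV^3\le6E\sum_{i\le j\le l\le\tau}f(X_i)f(X_j)f(X_l)=6m\,\pi\big(fG(fGf)\big)=6\int u^*gu\,dc. \tag{5}$$
For $1\le j\le\tau$ we have $u(X_j)\le E(V\mid X_1,\dots,X_j)$. Apply (3) to the level sets of $u$, and then use Doob's inequality:
$$\int u^3\,dc\le H\,E\max_{j\le\tau}u(X_j)^3\le(3/2)^3H\,EV^3.$$
An excursion from 1 read backwards is an excursion of the time-reversed chain. The same bound therefore holds for $u^*$. Hölder's inequality in (5) now gives $\|V\|_3\le14H^{2/3}\|g\|_3$. ∎

We return to the theorem. If (a) holds and $r\phi\in\mathrm{CLT}(c)$, then $Z(\phi)=K(r\phi)\in\mathrm{CLT}(\mathbb P)$. Thus (a) implies (c). Statement (b) is (c) for a single function.

Next we show that (a) implies (d). Let $\mathcal F$ be solid and satisfy the uniform CLT. By Lemmas 2.3 and 2.5, $\psi=K^*Z(\phi)$ is in $\mathrm{CLT}(c)$. Its coordinates are
$$\psi_f(k)=\sum_lt_{k,l}f(l),\qquad t_{k,l}=\frac{E(Z_kZ_l)}{EZ_k}\ge0,\qquad t_{k,k}=2r(k)-1.$$
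Put $\chi=(2r-1)\phi$. It is integrable, and $|\chi_f|\le\psi_{|f|}\in L^2(c)$.

We extract the diagonal by averaging over independent signs $\eta=(\eta_k)$:
$$\chi_f(k)=E_\eta\big(\eta_k\psi_{\eta f}(k)\big).$$
The map $f\mapsto\eta f$ permutes $\mathcal F$, and the factors $\eta_k$ are absorbed by the signs $\varepsilon_i$. So Jensen's inequality gives $e_{sc}(\chi1_A)\le e_{sc}(\psi1_A)$ for all $s$ and $A$. By (F4), $\Lambda^\infty(\chi1_{\{k>n\}})\to0$. Since $\chi1_{\{k\le n\}}\in\mathrm{CLT}(c)$, (F1) shows that $\chi\in\mathrm{CLT}(c)$. Hence $r\phi\in\mathrm{CLT}(c)$.

Finally, suppose that (a) fails. Then (3) fails outside every finite set. We can therefore choose disjoint finite nonempty sets $A_j$ such that $s_j=c(A_j)$ satisfies
$$16^j\kappa(A_j)\le s_j\le4^{-j}.$$

Let $f=\sum_j2^{-j}s_j^{-1/2}1_{A_j}/r$. Then $rf\in L^2(c)$, but the Cauchy–Schwarz inequality gives, for every $j$,
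$$EZ(f)^2\ge4^{-j}s_j^{-1}E(K1_{A_j})^2\ge4^{-j}s_j/\kappa(A_j)\ge4^j.$$
So (b) fails.

Now let $F=\sum_js_j^{-1/2}1_{A_j}/r$, so that $m\pi(F)=\sum_js_j^{1/2}<\infty$. Take the solid class
$$\mathcal F=\{b1_{\{k\}}:k\in S,\ |b|\le F(k)\}.$$
Since $\|r\phi\|=s_j^{-1/2}$ on a set of $c$-measure $s_j$, (F2) shows that $r\phi\notin\mathrm{CLT}(c)$.

On the other hand, the supremum norm is at most the $\ell^4$ norm, and $E\|\sum\varepsilon_ix_i\|_4^4\le3(\sum\|x_i\|_4^2)^2$. The fourth moment of a geometric variable gives $EK(\cdot,k)^4\le24c(k)$. Therefore
$$\Lambda\big(Z(\phi1_{A_j})\big)^2\le\frac{\sqrt3}{s_j}\,E\Big(\sum_{k\in A_j}K(\cdot,k)^4\Big)^{1/2}\le\frac{\sqrt3}{s_j}\big(24s_j\kappa(A_j)\big)^{1/2}\le9\cdot4^{-j}.$$
By (F3), $Z(\phi)\in\mathrm{CLT}(\mathbb P)$. So (d) fails. ∎

If a class is not solid, its functions may cancel along the path. To take this into account we use the martingale approximation of Gordin and Lifšic. The increments of the martingale $E(Z(f)\mid X_0,\dots,X_j)$ give
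$$Z(f)-m\pi(f)=\sum_{0\le j<\tau}\big(u_f(X_{j+1})-Pu_f(X_j)\big). \tag{6}$$
On the pairs with $p_{x,y}>0$ define
$$\mu_2(x,y)=\min\{\mu(x),\pi(x)p_{x,y}\},\qquad Df(x,y)=\Big(\frac{\pi(x)p_{x,y}}{\mu_2(x,y)}\Big)^{1/2}\big(u_f(y)-Pu_f(x)\big).$$

**Theorem 2.6.** *Assume (1) and* (H). *The uniform CLT holds over a class $\mathcal F$ if and only if $\{Df:f\in\mathcal F\}$ is $\mu_2$-Donsker.*

*Proof.* Put $\ell_{x,y}=r(x)p_{x,y}$. Changing $\mu_2$ and $D$ by factors bounded above and below, we may take
$$\mu_2(x,y)=c(x)(1\wedge\ell_{x,y}),\qquad Df(x,y)=(1\vee\ell_{x,y})^{1/2}\big(u_f(y)-Pu_f(x)\big).$$

We first claim that
$$\sum_y(1\wedge\ell_{x,y})\le2+4H\quad\text{for every }x. \tag{7}$$
This is clear for $x=1$. For $x\ne1$, let $h(y)$ be the probability of reaching $x$ before 1 from $y$, and put $A=\{h>1/2\}$. The probability of reaching 1 from $x$ without returning to $x$ is $1/r(x)$. Thus $\sum_y\ell_{x,y}(1-h(y))=1$, and the terms with $y\notin A$ contribute at most 2.

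Starting from $x$, the transition $(x,y)$ occurs before the block ends with probability at least $p_{x,y}/(p_{x,y}+1/r(x))$. Hence $c(y)\ge\frac12c(x)(1\wedge\ell_{x,y})$. The strong Markov property gives $\kappa(A)\le2c(x)$, so $c(A)\le2Hc(x)$ by (3). The terms with $y\in A$ therefore contribute at most $4H$, which proves (7).

Let $Z_{x,y}$ count the transitions $(x,y)$ in $X_0,\dots,X_\tau$. Consider the signed kernel
$$\Delta(\omega;x,y)=\frac{Z_{x,y}-Z_xp_{x,y}}{(1\vee\ell_{x,y})^{1/2}}.$$
We show that $|\Delta|$ is bounded from $L^p(\mu_2)$ to $L^p(\mathbb P)$ for $p=1$ and $p=9/4$. We use two inequalities of Burkholder [2, §§20–21]. For a non-negative adapted sequence $(d_j)$, and for a martingale $M$ started at zero,
$$E\Big(\sum d_j\Big)^3\le CE\Big(\sum E_{j-1}d_j\Big)^3+CE\max d_j^3,\qquad EM_\infty^6\le CE\langle M\rangle_\infty^3+CE\max|M_j-M_{j-1}|^6.$$

*Pairs with $\ell_{x,y}\le1$.* Here $|\Delta|\le Z_{x,y}+Z_xp_{x,y}$, whose mean is $2\mu_2(x,y)$. This gives the $L^1$ bound. For $g\ge0$ supported on these pairs, the compensator of $\sum Z_{x,y}g(x,y)$ is
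$$\sum Z_xp_{x,y}g(x,y)=K\bar g,\qquad\bar g(x)=\sum_y\ell_{x,y}g(x,y).$$
By (7) and Hölder's inequality, $\|\bar g\|_{L^3(c)}\le C\|g\|_{L^3(\mu_2)}$. Also $E\sum Z_{x,y}g(x,y)^3=\int g^3d\mu_2$. Lemma 2.5 and the first inequality above give the $L^3$ bound. The $L^{9/4}$ bound follows by interpolation.

*Pairs with $\ell_{x,y}>1$.* Here $\mu_2(x,y)=c(x)$. The martingale with final value $Z_{x,y}-Z_xp_{x,y}$ has increments bounded by 1 and bracket at most $Z_xp_{x,y}$. It vanishes unless $Z_x>0$. The second inequality gives $E\Delta^6\le Cc(x)$, and hence $E|\Delta|\le Cc(x)$.

The kernel $1_{\{Z_x>0\}}$ is bounded from $L^3(c)$ to $L^3(\mathbb P)$. To see this, take a finitely supported $g\ge0$ on $S$. Let $V=\sum_xg(x)1_{\{Z_x>0\}}$, and let $V_x$ be the part of this sum collected up to and including the first visit to $x$. Given the past at that visit, $K(\cdot,x)$ has mean 1. So
$$EV^3\le3E\sum_xg(x)1_{\{Z_x>0\}}V_x^2=3E\sum_xg(x)K(\cdot,x)V_x^2\le3\|Kg\|_3\|V\|_3^2,$$
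and Lemma 2.5 applies.

By (7), each $x$ begins only boundedly many of the present pairs. For $g\ge0$ supported on them, two applications of Hölder's inequality now give
$$E\Big(\sum|\Delta|g\Big)^{9/4}\le\Big(E\sum\Delta^6g^{9/4}\Big)^{3/8}\Big(E\Big(\sum1_{\{Z_x>0\}}g^{3/4}\Big)^3\Big)^{5/8}\le C\int g^{9/4}d\mu_2.$$

Apply Lemma 2.4(ii) to constant multiples of the positive and negative parts of $\Delta$. It follows that $\Delta$ and $\Delta^*$ preserve the CLT. By (6),
$$\Delta(D\phi)=Z(\phi)-m\pi(\phi),$$
which proves sufficiency. Conversely, if $Z(f)\in L^2$, orthogonality of martingale increments gives
$$E\big((Z_{x,y}-Z_xp_{x,y})Z(f)\big)=m\pi(x)p_{x,y}\big(u_f(y)-Pu_f(x)\big).$$
Since $m\pi(x)p_{x,y}=c(x)\ell_{x,y}$, this says that $\Delta^*Z(\phi)=D\phi$. Necessity follows. ∎

We now determine when a sample of states suffices for all classes. Put $\theta(k)=1-p_{k,k}$ and $\lambda(k)=\theta(k)\pi(k)$. Define
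$$\mathcal E(g,h)=\sum_x\pi(x)\,\mathrm{Cov}_{P(x,\cdot)}(g,h),\qquad\mathcal E(A)=\mathcal E(1_A,1_A)=\sum_x\pi(x)P(x,A)P(x,A^c).$$
Let $\Phi(A)=\sum_{x\in A}\pi(x)P(x,A^c)$. The stationary flows into and out of $A$ are equal, so
$$\mathcal E(A)\le2\Phi(A)\le2\lambda(A). \tag{8}$$

**Theorem 2.7.** *Assume (1). The following are equivalent.*

(a) *For every class $\mathcal F$, the uniform CLT holds over $\mathcal F$ if and only if $w\mathcal F$ is $\mu$-Donsker.*

(b) *If $f\in L^1(\pi)$ satisfies the CLT and $|g|\le|f|$, then $g$ satisfies the CLT.*

(c) *There are $\delta>0$ and a finite set $B$ such that $\mathcal E(A)\ge\delta\lambda(A)$ for all finite $A\subseteq S\setminus B$.*

*In that case $\mu\asymp\lambda$ and $w\asymp1/\theta$.*

**Remark.** If (a) holds with any other sampling law and any other weights, then (b) follows. So whenever some importance sampling scheme has the same Donsker classes as the chain, the scheme based on $\mu$ does.

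*Proof of Theorem 2.7.* Clearly (a) implies (b). We shall use the following consequence of (6): if $Z(f),Z(g)\in L^2$, then
$$\mathrm{Cov}(Z(f),Z(g))=m\,\mathcal E(u_f,u_g). \tag{9}$$
Also, if $1\notin A$ and $f=(I-P)1_A$, then $\pi(f)=0$, and $u_f=1_A$ by optional stopping.

Assume (b). The space of $f\in L^1(\pi)$ with $Z(f)\in L^2$ is complete under the norm $\pi(|f|)+\|Z(f)\|_2$. By (b), it is stable under multiplication by bounded sequences. The closed graph theorem and the uniform boundedness principle show that changes of sign act on it with uniformly bounded norms.

Write $[f]=\|rf\|_{L^2(c)}$. Then $\pi(|f|)\le C[f]$. For finitely supported $f$ and independent signs $\eta_k$,
$$E_\eta EZ(\eta f)^2=\sum_kf(k)^2EZ_k^2\asymp[f]^2.$$
It follows that
$$\pi(|f|)+\|Z(f)\|_2\asymp[f]. \tag{10}$$
By density, (10) holds whenever $[f]<\infty$. This includes bounded $f$, because $[1]^2\le E\tau^2$.

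Take a finite $A$ with $1\notin A$, and let $f=(I-P)1_A$. Then $\pi(|f|)=2\Phi(A)$, so (8), (9) and (10) give
$$[f]^2\le C\big(\mathcal E(A)+\lambda(A)^2\big). \tag{11}$$
For $A=\{k\}$, the left side is at least $m\lambda(k)r(k)\theta(k)$, and the right side is at most $C\lambda(k)$. Hence $r\theta\le C$, that is, $\lambda\le Cc$.

For general $A$, put $h=1_A/r$. Since $u_{|f|}\ge1_A$, the Markov property and (10) give
$$c(A)\le m\pi(hu_{|f|})\le E\big(Z(h)Z(|f|)\big)\le C[h][f]=Cc(A)^{1/2}[f].$$
Together with (11), this yields $\lambda(A)\le C(\mathcal E(A)+\lambda(A)^2)$. Choosing $B$ with $\lambda(S\setminus B)$ small enough proves (c).

Now assume (c), with $1\in B$. Put $n_{y,z}=\sum_x\pi(x)p_{x,y}p_{x,z}$. Then
$$\mathcal E(g,h)=\tfrac12\sum_{y,z}n_{y,z}(g(y)-g(z))(h(y)-h(z)).$$
For $y\notin B$ let $d(y)=\sum_{z\ne y}n_{y,z}=\mathcal E(\{y\})$. By (c) and (8), we have $\delta\lambda\le d\le2\lambda$ and $\mathcal E(A)\ge\frac\delta2d(A)$. Cheeger's inequality with Dirichlet boundary condition [8] therefore gives $\gamma>0$ such that
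$$\mathcal E(g,g)\ge\gamma\sum_{y\notin B}d(y)g(y)^2 \tag{12}$$
for all $g$ that vanish on $B$ and belong to $L^2(d)$.

On $S\setminus B$ define $R(y,z)=n_{y,z}/d(y)$ for $z\ne y$, and $R(y,y)=0$. This kernel is substochastic and self-adjoint on $L^2(d)$. Its entries are non-negative, so (12) gives $\|R\|\le1-\gamma$.

We next verify (H). Let $A\subseteq S\setminus B$ be finite, and let $h(x)$ be the probability of reaching $A$ before $B$ from $x$. By (12),
$$\gamma\delta\lambda(A)\le\mathcal E(h,h)=\pi(h^2)-\pi((Ph)^2)\le2\pi\big(h(I-P)h\big).$$
The quantity $m\pi(h(I-P)h)$ is the mean number of visits to $A$ in a block after which $B$ is reached before the next visit to $A$. Each of them is followed by its own visit to $B$ in that block. The mean is therefore at most $\kappa(A)\sum_{z\in B}r(z)$. Thus $\lambda(A)\le C\kappa(A)$.

For $k\ne1$ we also have $c(k)\le m\lambda(k)$, since a block that visits $k$ must leave it. Hence (H) holds, $c\asymp\lambda$ and $r\asymp1/\theta$. Theorem 2.2 gives the "if" part of (a).

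For the "only if" part, suppose that the uniform CLT holds over $\mathcal F$. Then $\psi=K^*Z(\phi)\in\mathrm{CLT}(\lambda)$. By (9), $\mathcal E(u_f,u_f)<\infty$ for every $f\in\mathcal F$. Apply (12) to $(|u_f|-\max_B|u_f|)_+\wedge n$ and let $n\to\infty$. This shows that $u_f\in L^2(\lambda)$.

Let $J$ be the jump chain, given by $J(x,y)=p_{x,y}/\theta(x)$ for $y\ne x$. Both $J$ and its adjoint $J^*$ with respect to $\lambda$ are stochastic, so they preserve the CLT. For $y\notin B$, apply (9) with $g=(I-P)1_{\{y\}}$ and use (4):
$$\sum_zn_{y,z}(u_f(y)-u_f(z))=\sum_x\pi(x)g(x)\psi_f(x)=\lambda(y)(\psi_f-J^*\psi_f)(y).$$
The middle sum converges absolutely because $\tau$ and $Z(f)$ are in $L^2$. With $u=(u_f)_{f\in\mathcal F}$, we obtain on $S\setminus B$
$$(I-R)u=\frac\lambda d(\psi-J^*\psi)+\sum_{z\in B}\frac{n_{\cdot,z}}d\,u(z).$$
The coefficients $\lambda/d$ and $n_{\cdot,z}/d$ are bounded, and $\|u(z)\|\le u_F(z)<\infty$. So the right side is in $\mathrm{CLT}(d)$. Each $u_f$ is in $L^2(d)$, so we may invert $I-R$ by its Neumann series. Lemma 2.4(iii) gives $u\in\mathrm{CLT}(\lambda)$.

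Finally, $\phi/\theta=u-Ju$ off state 1. Hence $\phi/\theta\in\mathrm{CLT}(\lambda)$, as required. ∎

**Corollary 2.8.** *Assume (1). The classes satisfying the uniform CLT are exactly the $\pi$-Donsker classes if and only if the integrable functions satisfying the CLT are exactly those in $L^2(\pi)$.*

*Proof.* Necessity is clear. Conversely, the condition implies (b) of Theorem 2.7, and hence (a). Applied to single functions, (a) gives $L^2(w\pi)=L^2(\pi)$. So $w\asymp1$ and $\mu\asymp\pi$. ∎

Lemma 2.4 does not require a countable space, and this leads to our last theorem.

**Theorem 2.9.** *Let $\{X_j\}$ be a stationary, reversible, geometrically ergodic Markov chain on a standard Borel space, with invariant law $\pi$. Let $\mathcal F\subseteq L^2(\pi)$ be countable, with integrable envelope. The uniform CLT holds over $\mathcal F$ if and only if $\mathcal F$ is $\pi$-Donsker.*

*Proof.* We may assume $\pi(\phi)=0$. By [14], $P$ has norm less than 1 on the centered functions of $L^2(\pi)$. By [12], after discarding a null set there is a minorization $P^k\ge s\otimes\nu$, where $\nu$ is a probability and $\pi(s)>0$. Increasing $k$ if necessary, we take it even.

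Now let $Q=P^k-s\otimes\nu$. Its adjoint is $Q^*=P^k-s^*\otimes\nu^*$, where $s^*=\pi(s)\,d\nu/d\pi$ and $\nu^*=s\pi/\pi(s)$. We claim that $\|Q\|_{L^2\to L^2}<1$. Otherwise there are unit vectors $g_n\ge0$ with $\|Qg_n\|_2\to1$. Then $\|P^kg_n\|_2\to1$, so $g_n\to1$. This gives $\|1-s\|_2=1$, which is false.

Hence $G=\sum Q^n$ and $G^*$ are bounded on $L^2$ and $L^3$, and they preserve the CLT by Lemma 2.4(iii). Since $\nu G=\nu^*G^*=\pi/\pi(s)$, we have
$$(I-P^k)Gg=(I-P^k)G^*g=g\quad\text{if }g\in L^2(\pi),\ \pi(g)=0. \tag{13}$$

Nummelin's splitting [12] cuts the skeleton $\{X_{kj}\}$ into i.i.d. blocks $B_i$. Each is a chain with killed kernel $Q$ started from $\nu$. Read backwards, it has kernel $Q^*$ and starts from $\nu^*$. Let $K(B,\cdot)$ be the occupation measure of a block, and take adjoints with respect to its mean $\pi/\pi(s)$. The computation (5) shows that $K$ is bounded on $L^3$. In particular, block lengths have finite variance. By Lemma 2.4(ii), $K$ and $K^*$ preserve the CLT.

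If $\mathcal F$ is $\pi$-Donsker, then $K\phi$ satisfies the CLT. The proof of Lemma 2.3 gives the uniform CLT for the skeleton. The full empirical process is a sum of $k$ such processes, so it is asymptotically tight. Its finite-dimensional laws converge by the scalar CLT [14].

Conversely, assume the uniform CLT. Let $\xi_i$ be the sum of $\phi(X_j)$ from the start of $B_i$ up to just before the start of $B_{i+1}$. Given the blocks, the pieces of path between skeleton times are independent bridges. So we can write
$$\xi_i=\Xi(B_i,B_{i+1},U_i),$$
with i.i.d. variables $U_i$ independent of the blocks. The estimate of $D_n$ in Lemma 2.3 used stationarity of the $\xi_i$ but not their independence. It shows that $n^{-1/2}\sum_{i\le n}\xi_i$ is asymptotically tight.

Replace every even-numbered $B_i$ by an independent copy $B_i'$, and call the new sums $\xi_i'$. For even $i$ put
$$\zeta_i=\xi_{i-1}+\xi_i-\xi'_{i-1}-\xi'_i.$$
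The normalized partial sums of the $\zeta_i$ are asymptotically tight. Exchanging $B_i$ and $B_i'$ changes the sign of $\zeta_i$ and of no other term. So tightness persists when the signs of the terms with $i\equiv2\pmod4$ are reversed. Adding the two sums shows that $n^{-1/2}\sum_{i\le n}\zeta_{4i}$ is asymptotically tight.

The $\zeta_{4i}$ are i.i.d., so $\zeta_4$ satisfies the CLT. Conditioning on $B_4$ and using Lemma 2.4(i), we find that
$$W(B_4)=E(\xi_3+\xi_4\mid B_4)$$
satisfies the CLT. Therefore $K^*W\in\mathrm{CLT}(\pi)$.

To compute this function, let $h(x,y)=E(\sum_{0\le j<k}\phi(X_j)\mid X_0=x,X_k=y)$. For a block $(y_1,\dots,y_\tau)$,
$$W=\int h(z,y_1)\,\nu^*(dz)+\sum_{j<\tau}h(y_j,y_{j+1})+\int h(y_\tau,z)\,\nu(dz).$$
Split this expression at a given visit, and apply the Markov property forwards and backwards. We get
$$K^*W=G\Big(\sum_{j=0}^{k-1}P^j\phi\Big)+G^*\Big(\sum_{j=1}^kP^j\phi\Big).$$
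By (13),
$$(I-P^k)K^*W=(I+P)\sum_{j=0}^{k-1}P^j\phi.$$
Polynomials in $P$ preserve the CLT by Lemma 2.4(i). Applying $(I-P)\sum_{j=0}^{k-1}(-P)^j$, and recalling that $k$ is even, we obtain $(I-P^k)^2\phi\in\mathrm{CLT}(\pi)$.

By (13), the inverse of $I-P^k$ on centered functions is $g\mapsto Gg-\pi(Gg)$, and this map preserves the CLT. Applying it twice gives $\phi\in\mathrm{CLT}(\pi)$. ∎

## 3 Comparison with mixing results

For a stationary chain on $S$, the coefficients of absolute regularity are $\beta_n=\sum_k\pi(k)\|P^n(k,\cdot)-\pi\|_{TV}$. Tsai [16] showed that the bracketing theorem of [6] can miss classes for which the uniform CLT holds. We show that Theorem 2.7 applies to chains for which $\beta_n$ decays only polynomially, and that its conclusion can fail when $\beta_n$ decays exponentially. First we simplify its hypothesis for two common types of chain.

**Proposition 3.1.** *Suppose that the chain is reversible, or that $\inf_kp_{k,k}>0$. Then condition* (c) *of Theorem 2.7 holds if and only if, for some $\delta>0$ and some finite $B$,*
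$$\Phi(A)\ge\delta\lambda(A)\quad\text{for all finite }A\subseteq S\setminus B. \tag{14}$$

*Proof.* Necessity follows from (8). Since $\mathcal E(A)\ge\Phi(A)\inf_kp_{k,k}$, only the reversible case of sufficiency remains.

Let $Q_B$ and $J_B$ be the restrictions of $P$ and $J$ to $S\setminus B$. By (14) and Cheeger's inequality, $J_B$ has norm at most $1-\gamma$ on $L^2(\lambda)$, for some $\gamma>0$. From $Q_B=1-\theta+\theta J_B$ we get $I+Q_B\ge\gamma I$ on $L^2(\pi)$. Thus $I-Q_B^2\ge\gamma(I-Q_B)$, and
$$\mathcal E(A)=\|1_A\|_2^2-\|Q_B1_A\|_2^2-\sum_{x\in B}\pi(x)P(x,A)^2\ge\gamma\Phi(A)-C\lambda(A)^2.$$
The last term is absorbed for sets $A$ lying outside a sufficiently large finite set. ∎

**Example 3.2.** Consider the independence Metropolis–Hastings sampler with target $\pi$ and a positive proposal $q$ satisfying $\sum_k\pi(k)^2/q(k)<\infty$. It is defined by
$$\pi(x)p_{x,y}=\min\{\pi(x)q(y),\pi(y)q(x)\},\qquad x\ne y.$$
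We have $\lambda\le\pi\wedge q$, and $\pi(x)p_{x,1}\ge(\pi\wedge q)(1)\,(\pi\wedge q)(x)$ for $x\ne1$. So (14) holds and $\lambda\asymp\pi\wedge q$.

Neither Lemma 2.5 nor the derivation of (H) from (14) used (1). Hence $E\tau^2=E(Kr)^2\le C\sum_k\pi(k)^2/\lambda(k)<\infty$, and (1) holds. By Theorem 2.7, the uniform CLT holds over a class $\mathcal F$ if and only if
$$\{f\cdot\max(1,\pi/q):f\in\mathcal F\}\quad\text{is }(\pi\wedge q)\text{-Donsker}.$$
For a single function this agrees with the variance criterion of [5].

Take $\pi(k)\asymp k^{-a}$ and $q(k)\asymp k^{-b}$ with $1<a<b<2a-1$. Then $\theta(k)\asymp k^{a-b}$, and
$$\beta_n\ge\sum_k\pi(k)\big((p_{k,k})^n-\pi(k)\big)_+\ge C^{-1}n^{-(a-1)/(b-a)}.$$
The exponent can be any number greater than 1.

**Example 3.3.** For $j\ge1$ put $L_j=4^j$, $R_j=2^{L_j}$ and $p_j=4^{-j}R_j^{-2}$. Attach to state 1 a family of $R_j$ disjoint paths with $L_j$ states each, and call their union $S_j$. From state 1 the chain enters each of these paths with probability $p_j$, runs through it deterministically, and returns to 1. With the remaining probability it stays at 1.

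The return time is aperiodic and has an exponential moment, so $\beta_n$ decays exponentially [11]. Also $r\equiv1$, so $\mu\asymp\pi$ and (2) coincides with the i.i.d. criterion. Nevertheless, the two sampling schemes differ in both directions, even for classes of sets.

(i) Let $\mathcal F$ consist of the indicators of sets that omit state 1 and contain at most one point of each path. Then
$$\Lambda\big(Z(\phi1_{S_j})\big)\le R_j\sqrt{p_j}=2^{-j},$$
so the uniform CLT holds by (F3). Now take a signed Poisson sample with intensity $s\pi$, where $s=m/(L_jp_j)=mR_j^2$. Each path in $S_j$ contains exactly one point, of positive sign, with probability $1/(2e)$. Thus
$$s^{-1/2}e_{s\pi}(\phi1_{S_j})\ge\frac1{2e\sqrt m}$$
for every $j$. By (F4), $\mathcal F$ is not $\pi$-Donsker.

(ii) Select $2^{-j}R_j$ of the paths in $S_j$, and let $\mathcal F$ consist of the indicators of all unions of selected paths. Under $\pi$,
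$$\Lambda(\phi1_{S_j})\le2^{-j}R_j\sqrt{L_jp_j}=2^{-j},$$
so $\mathcal F$ is $\pi$-Donsker. For the chain, the scalar CLT on each selected path gives
$$\Lambda(Z(\phi))\ge C^{-1}\sum_j2^{-j}R_jL_j\sqrt{p_j}=\infty.$$
The uniform CLT therefore fails.

## References

1. P. Bertail and F. Portier, Rademacher complexity for Markov chains: applications to kernel smoothing and Metropolis–Hastings, *Bernoulli* 25 (2019).
2. D. L. Burkholder, Distribution function inequalities for martingales, *Ann. Probab.* 1 (1973).
3. X. Chen, *Limit theorems for functionals of ergodic Markov chains with general state space*, Mem. Amer. Math. Soc. 139 (1999).
4. C. Cuny and M. Lin, Global central limit theorems for Markov chains with normal transition operators, arXiv:2610.02282.
5. G. Deligiannidis and A. Lee, Which ergodic averages have finite asymptotic variance?, *Ann. Appl. Probab.* 28 (2018).
6. P. Doukhan, P. Massart and E. Rio, Invariance principles for absolutely regular empirical processes, *Ann. Inst. H. Poincaré Probab. Statist.* 31 (1995).
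7. R. M. Dudley, *Uniform Central Limit Theorems*, Cambridge University Press, 1999.
8. G. F. Lawler and A. D. Sokal, Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality, *Trans. Amer. Math. Soc.* 309 (1988).
9. S. Levental, Uniform limit theorems for Harris recurrent Markov chains, *Probab. Theory Related Fields* 80 (1988).
10. S. Levental, Uniform CLT for Markov chains with a countable state space, *Stochastic Process. Appl.* 34 (1990).
11. S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press, 2009.
12. E. Nummelin, *General Irreducible Markov Chains and Non-Negative Operators*, Cambridge University Press, 1984.
13. G. Pisier, Real interpolation and transposition of certain function spaces, arXiv:1109.1006.
14. G. O. Roberts and J. S. Rosenthal, Geometric ergodicity and hybrid Markov chains, *Electron. Comm. Probab.* 2 (1997).
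15. G. O. Roberts and J. S. Rosenthal, Variance bounding Markov chains, *Ann. Appl. Probab.* 18 (2008).
16. T.-H. Tsai, Uniform CLT for Markov chains with a countable state space, *Taiwanese J. Math.* 1 (1997).
17. A. van der Vaart and H. van Zanten, Donsker theorems for diffusions: necessary and sufficient conditions, *Ann. Probab.* 33 (2005).
18. A. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
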